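# A convolution theorem for coherent systems of independent heterogeneous components, and the least variable system of exponential components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare arbitrary coherent systems of $n$ independent heterogeneous components with $k$-out-of-$n$ systems of identical components. We work in transformation models satisfying a regularity condition, which the proportional odds, proportional hazards and lognormal models meet. We show that every system lifetime is within $C/\sqrt n$, in total variation, of the lifetime of a homogeneous $k$-out-of-$n$ system with a random common parameter. Neither $k$ nor $C$ depends on the structure or on the component parameters. This determines all limit laws of system lifetimes at scale $n^{-1/2}$ in these models. For exponential components we prove, for every $n$, that the coefficient of variation is minimized, over all structures and all rates, only by $k$-out-of-$n$ systems with equal rates.

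## 1 Introduction

Much of the literature on order statistics from heterogeneous samples asks how a system of unequal components compares with one of equal components; see the review by Balakrishnan and Zhao (2013). If $X_{k:n}$ is the $k$th smallest component lifetime, then $X_{k:n}$ is the lifetime of an $(n-k+1)$-out-of-$n$ system. For exponential components, Bon and Păltănea (2006) found the exact condition for it to dominate its homogeneous counterpart stochastically. Da, Xu and Balakrishnan (2014) and Yu (2016) showed that heterogeneity makes it more variable, in the Lorenz and star orders respectively.

In the proportional odds (PO) model the components have survival functions $\lambda_j\bar F_0/(F_0+\lambda_j\bar F_0)$, where $F_0$ is a baseline distribution function. In the proportional hazard rates (PHR) model they have survival functions $\bar F_0^{\lambda_j}$. Kundu, Hazra and Nanda (2020) compared heterogeneous with homogeneous series and parallel systems in the PO model. They showed, for instance, that averaging the parameters of a series system makes it age faster, and they left more general structures open.

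General structures raise a new difficulty: heterogeneity can make a given system *less* variable (Counterexample 6.1). The signature formula of Samaniego (1985) reduces a system of identical components to $k$-out-of-$n$ systems. However, it holds for all structures only when the component states are exchangeable (Marichal, Mathonet and Waldhauser, 2011). Its extension by Navarro, Samaniego and Balakrishnan (2011) uses an equivalent component distribution that need not belong to the model.

In this paper we ask what can be gained by choosing both the structure and the component parameters freely. Section 3 gives a short exact answer in the PO model: every system is a mixture of homogeneous $k$-out-of-$n$ systems. This fails for exponential components (Counterexample 6.2). Our two main results show what remains true outside the PO model.

* For independent components with uniformly regular distributions, the lifetime of every coherent system has an explicit normal convolution factor, up to an error $C/\sqrt n$ (Theorem 4.1). In a regular transformation model, a single $k$-out-of-$n$ structure with a random common parameter therefore imitates all systems to this accuracy (Theorem 4.2). We also obtain all limit laws at scale $n^{-1/2}$ (Theorem 4.3).
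* For independent exponential components and every $n$, the smallest coefficient of variation is attained only by homogeneous $k$-out-of-$n$ systems (Theorem 5.1).

The first result is an analogue of the convolution theorem of Hájek (1970). His theorem involves the full Fisher information and gives a smaller normal factor. For identical components, Ahlberg and Steif (2017) showed that every law is a limit law at scales between $n^{-1/2}$ and $1$, and that limits at scale $n^{-1/2}$ are absolutely continuous. Theorem 4.3 identifies the limits at that critical scale and allows heterogeneous components. Related optimality properties of identical units are known for two hypotheses, which correspond to two time points here. See Tsitsiklis (1988) for error exponents, and Dong, Durfee and Rogers (2020) for an exact result under a constant odds ratio.

The second result is the counterpart for coherent systems of the theorem of Aldous and Shepp (1987) that the Erlang law is the least variable phase-type law. Their argument bounds the squared coefficient of variation of a system below by $1/n$. The exact minimum is asymptotic to about $1.544/n$.

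Throughout, $d(\cdot,\cdot)$ is the total variation distance between the laws of its arguments, and $\|\cdot\|_p$ is the $L^p$ norm.

## 2 Definitions and preliminaries

**Definition 2.1.** A *coherent system* works when all its components work, is failed when all have failed, and is never restored by a further failure. Irrelevant components are allowed. Its lifetime is denoted by $T$. The component lifetimes $X_1,\dots,X_n$ are independent, with distribution functions $F_j$ and densities $f_j$.

The *failure pattern* is $\Pi=(i,S)$, where $i$ is the component whose failure stops the system and $S$ is the set of components that failed earlier. A pair $\pi=(i,S)$ is a possible pattern if the system works with $S$ failed but not with $S\cup\{i\}$ failed. For such a pair, $P(\Pi=\pi,\,T\in dx)=g_\pi(x)\,dx$, where
$$g_\pi(x)=f_i(x)\prod_{j\in S}F_j(x)\prod_{j\notin S\cup\{i\}}\bar F_j(x).\tag{2.1}$$

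An increasing change of time, applied to all components, acts in the same way on $T$. We may therefore let lifetimes take values in $\mathbb R$.

**Definition 2.2.** The components follow the *transformation model* generated by $F$ if, after a common increasing change of time, $X_j=\theta_j+Y_j$. Here the $\theta_j$ are real parameters and the $Y_j$ are independent with distribution function $F$.

For a continuous baseline, the PO model has this form in the time $\log(F_0/\bar F_0)$, with $F$ logistic and $\theta_j=\log\lambda_j$. The PHR model has it in the time $\log(-\log\bar F_0)$, with $\bar F(x)=\exp(-e^x)$ and $\theta_j=-\log\lambda_j$. Sections 3 and 4 use the transformed time. There, $\theta+Y_{k:n}$ is the lifetime of a homogeneous $(n-k+1)$-out-of-$n$ system.

**Definition 2.3.** Let $X$ have distribution function $F$ and a positive $C^3$ density $f$ on $\mathbb R$. Put $I_F=f^2/(F\bar F)$ and
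$$\begin{aligned}M_F(x)={}&\sum_{r=2}^3\Big\{\sup_{z\ge x-1}|(\log F)^{(r)}(z)|+\sup_{z\le x+1}|(\log\bar F)^{(r)}(z)|+\sup_{|z-x|\le1}|(\log f)^{(r)}(z)|\Big\}\\&+\int_x^\infty|(\log F)'''|+\int_{-\infty}^x|(\log\bar F)'''|.\end{aligned}$$
We call $F$ *regular with constant $M$* if $\|M_F(X)\|_2\le M<\infty$. A transformation model is regular if its generating distribution is.

Regularity is unaffected by shifts. The process
$$U(z)=(\log F)''(z)\,\mathbf 1\{X\le z\}+(\log\bar F)''(z)\,\mathbf 1\{X>z\}\tag{2.2}$$
has supremum norm and total variation at most $M_F(X)$. Direct calculation gives $EU(z)=-I_F(z)$.

For regular $F$, the function $(\log F)''$ has a limit at $+\infty$, and this limit is $0$ because $\log F$ is bounded there. The same holds for $(\log\bar F)''$ at $-\infty$. By dominated convergence $I_F$ vanishes at $\pm\infty$, so it attains its maximum. We write
$$I^*=\max_z I_F(z)=I_F(z^*),\qquad p^*=F(z^*).$$

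We need three lemmas.

**Lemma 2.1** (Reiss, 1989, Section 4.2). *Let $F$ have a positive, continuously differentiable density, and put $z=F^{-1}(k/n)$. Uniformly for $k/n$ in a compact subset of $(0,1)$,*
$$d\big(Y_{k:n},\,N(z,1/(nI_F(z)))\big)=O(n^{-1/2}).$$

**Lemma 2.2.** *If $g=e^L$ is integrable on $\mathbb R$ and $L$ is $C^2$, then $\int (L')^4g\le9\int (L'')^2g$.*

**Proof:** Since $g$ is integrable, there are $s\to-\infty$ and $t\to\infty$ with $L'(s)\ge0\ge L'(t)$. Integrating the derivative of $(L')^3g$ gives
$$\int_s^t(L')^4g\le-3\int_s^t(L')^2L''g.$$
Apply the Cauchy–Schwarz inequality and pass to the limit. □

**Lemma 2.3.** *Let $U_1,\dots,U_n$ be independent right-continuous processes on $\mathbb R$. Suppose the supremum norm and the total variation of $U_j$ are at most a square-integrable random variable $M_j$. Then, with an absolute constant $C$,*
$$\Big\|\sup_z\Big|\sum_j\{U_j(z)-EU_j(z)\}\Big|\Big\|_2\le C\Big(\sum_jEM_j^2\Big)^{1/2}.$$

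**Proof:** We use symmetrization and chaining (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3). By symmetrization, the left side is at most $2\|\sup_z|\sum_j\varepsilon_jU_j(z)|\|_2$, where the $\varepsilon_j$ are independent random signs.

Condition on all $U_j$ and $M_j$, and put $R^2=\sum M_j^2$. Let $V_j(z)$ be the variation of $U_j$ on $(-\infty,z]$ and let $A(z)=\sum M_jV_j(z)\in[0,R^2]$. Then
$$\sum_j\{U_j(z)-U_j(z')\}^2\le|A(z)-A(z')|.$$
So the vectors $(U_j(z))_{j\le n}$ have norm at most $R$ and are covered by at most $1+\delta^{-2}$ sets of diameter at most $\delta R$. The chaining inequality for sums of random signs bounds the conditional $L^2$ norm by a constant times
$$R\Big(1+\int_0^1\sqrt{\log(1+\delta^{-2})}\,d\delta\Big).$$
Squaring and taking expectations proves the lemma. □

## 3 Systems with component lifetimes following the PO model

In the PO model each term (2.1) can be decomposed exactly. This case motivates the general theorem.

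**Proposition 3.1.** *For every coherent system with PO components, $T$ has the law of $Y_{K:n}+Z$, where $(K,Z)$ is independent of the logistic sample $Y_1,\dots,Y_n$ and $\min\theta_j\le Z\le\max\theta_j$.*

**Proof:** Fix $\pi=(i,S)$, and put $s=e^x$ and $k=|S|+1$. Since $F_j=s/(\lambda_j+s)$, the function $g_\pi$ is proportional to
$$\frac{s^k}{(\lambda_i+s)\prod_{j=1}^n(\lambda_j+s)}=E\,\frac{s^k}{(D+s)^{n+1}},\qquad D=\tau_0\lambda_i+\sum_{j=1}^n\tau_j\lambda_j.$$
Here $(\tau_0,\dots,\tau_n)$ is uniform on the simplex, and the equality is the classical Dirichlet–Feynman formula (Carlson, 1977). The density of $\log D+Y_{k:n}$, for fixed $D$, is proportional to $D^{n+1-k}s^k/(D+s)^{n+1}$. Hence $g_\pi$ is a positive mixture of these densities. Sum over $\pi$. □

The variance of $Y_{k:n}$ is $\psi'(k)+\psi'(n+1-k)$, where $\psi'(k)=\sum_{j\ge k}j^{-2}$ is convex in $k$. Conditioning on $(K,Z)$ gives the following corollary.

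**Corollary 3.1.** *On the log-odds time scale, every coherent system of $n$ PO components satisfies*
$$\operatorname{Var}T\ge\psi'(\lfloor(n+1)/2\rfloor)+\psi'(\lceil(n+1)/2\rceil).$$
*The homogeneous majority system attains this bound.*

## 4 Systems with general regular component lifetimes

No such identity is available in general. The following theorem replaces it, and it needs no common model for the components.

**Theorem 4.1.** *Let $F_1,\dots,F_n$ be regular with constant $M$, and suppose that $\sum_jI_{F_j}(z)\le nI$ for all $z$. For every coherent system there is a random variable $V$ such that*
$$d\Big(T,\;V+\frac{\xi}{\sqrt{nI}}\Big)\le\frac C{\sqrt n},$$
*where $\xi$ is standard normal and independent of $V$, and $C$ depends only on $M$ and $I$.*

**Proof:** Below, $C$ denotes constants depending only on $M$ and $I$. Put $\sigma=(nI)^{-1/2}$, $M_j=M_{F_j}(X_j)$ and $L=\log g_\Pi$.

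We move $T$ by a normal step of variance at least $\sigma^2$ and show that the step is nearly reversible. Reversibility is measured as in Metropolis-adjusted Langevin algorithms (Roberts and Tweedie, 1996).

*Step 1: the normal step.* Let $v(x)=\max\{1,\,2+\sigma^2L''(x)\}$. Take independent standard normal variables $\xi_0,\xi$, independent of the components, and define
$$V=T+\sigma^2L'(T)+\sigma\sqrt{v(T)-1}\,\xi_0,\qquad \tilde T=V+\sigma\xi.$$
Given $\Pi=\pi$ and $T=x$, the variable $\tilde T$ has the normal density $q_\pi(x,\cdot)$ with mean $x+\sigma^2L'(x)$ and variance $\sigma^2v(x)$.

The triples $(\Pi,T,\tilde T)$ and $(\Pi,\tilde T,T)$ have densities $g_\pi(x)q_\pi(x,y)$ and $g_\pi(y)q_\pi(y,x)$. Their distance bounds the distance between their second coordinates. Therefore
$$d(T,\tilde T)\le E(1-e^\Delta)_+\le E\min(1,|\Delta|),\qquad \Delta=\log\frac{g_\Pi(\tilde T)\,q_\Pi(\tilde T,T)}{g_\Pi(T)\,q_\Pi(T,\tilde T)}.\tag{4.1}$$

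*Step 2: estimates at the failure time.* Write
$$a=\sigma L'(T),\quad b=\sigma^2L''(T),\quad \eta=(-1-b)_+,\quad v=v(T)=2+b+\eta.$$
Components in $S$ have $X_j<T$, and the surviving ones have $X_j>T$. Hence (2.1) and Definition 2.3 give
$$|L''(T)|\le\sum_jM_j,\qquad \sup_{|y-T|\le1}|L'''(y)|\le\sum_jM_j.\tag{4.2}$$
Applying Lemma 2.2 to each $g_\pi$ and summing, we get
$$Ea^4\le9\sigma^4\,E\,L''(T)^2\le 9M^2/I^2.\tag{4.3}$$

Let $U_j$ be the process (2.2) of component $j$. The quantities $L''(T)$ and $\sum_jU_j(T)$ differ only in the term of the component that stops the system. Since $-\sum_jEU_j(z)\le nI$ for all $z$,
$$-L''(T)-nI\le\sup_z\Big|\sum_j\{U_j(z)-EU_j(z)\}\Big|+\max_jM_j.$$
The right side does not involve the structure. By Lemma 2.3 and the bound $\max M_j^2\le\sum M_j^2$, its $L^2$ norm is at most $C\sqrt n$. Thus
$$\|\eta\|_2\le C/\sqrt n.\tag{4.4}$$

*Step 3: near reversibility.* Put $h=(\tilde T-T)/\sigma=a+\sqrt v\,\zeta$, where $\zeta$ is standard normal, and put $H=1+|a|+|\zeta|$. By (4.3), $\|H\|_4\le C$.

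Chebyshev's inequality shows that $\sum M_j\le2nM$ with probability at least $1-1/n$. In that case $|b|,\eta,v\le C$ and $|h|\le CH$. So the event
$$\mathcal E=\Big\{\sum_jM_j\le2nM,\ \ \sigma|h|\le1\Big\}$$
has probability at least $1-C/n$.

Let $\tilde a=\sigma L'(\tilde T)$ and $\tilde v=v(\tilde T)$. Then
$$\Delta=L(\tilde T)-L(T)-\frac{(h+\tilde a)^2}{2\tilde v}+\frac{(h-a)^2}{2v}-\frac12\log\frac{\tilde v}v.$$
On $\mathcal E$, (4.2) gives $\sigma^3|L'''|\le C\sigma$ between $T$ and $\tilde T$. With $A=a+(v-1)h$, Taylor's formula yields
$$L(\tilde T)-L(T)=ah+\tfrac12(v-2)h^2+e_1,\qquad h+\tilde a=A+e_2,\qquad|\tilde v-v|\le C\sigma|h|,$$
where $|e_1|\le\eta h^2+C\sigma|h|^3$ and $|e_2|\le\eta|h|+C\sigma h^2$.

The main terms cancel, because
$$A^2-(h-a)^2=vh\{2a+(v-2)h\}.$$
Since $v,\tilde v\ge1$, it follows that
$$|\Delta|\le|e_1|+|A||e_2|+e_2^2+(A^2+1)|\tilde v-v|.$$
On $\mathcal E$ we have $|A|,|e_2|\le CH$, and so $|\Delta|\le C(\eta H^2+\sigma H^3)$. Finally, (4.1) and (4.4) give
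$$d(T,\tilde T)\le \frac Cn+C\|\eta\|_2\|H\|_4^2+C\sigma\|H\|_4^3\le \frac C{\sqrt n}.\qquad\square$$

In a transformation model, the normal factor is itself close to the lifetime of a homogeneous system. This gives the comparison we were looking for.

**Theorem 4.2.** *Consider a regular transformation model, and let $k=\lceil np^*\rceil$. For every coherent system of $n$ components and all $\theta_1,\dots,\theta_n$, there is a random variable $Z$, independent of $Y_{k:n}$, such that*
$$d(T,\;Z+Y_{k:n})\le C/\sqrt n.$$
*The constant $C$ depends only on the model.*

**Proof:** Since $I_{F_j}(z)=I_F(z-\theta_j)\le I^*$, Theorem 4.1 applies with $I=I^*$. We have $k/n=p^*+O(1/n)$, so Lemma 2.1 shows that $Y_{k:n}$ is within $O(n^{-1/2})$ of $N(z^*,1/(nI^*))$. Adding an independent variable does not increase $d$. Take $Z$ distributed as $V-z^*$. □

The next corollary limits what any design can gain. Its first part is immediate. For the second part, recall that a normal law gives most mass to the centred interval of any given length.

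**Corollary 4.1.** *Under the assumptions of Theorem 4.2, every measurable $u:\mathbb R\to[0,1]$ satisfies*
$$Eu(T)\le\sup_\theta Eu(\theta+Y_{k:n})+C/\sqrt n.$$
*Under the assumptions of Theorem 4.1, for all $c\in\mathbb R$ and $x>0$,*
$$P(\sqrt{nI}\,|T-c|\le x)\le P(|\xi|\le x)+C/\sqrt n.$$

One may ask whether the normal factor could be enlarged, or whether system lifetimes obey further restrictions at this scale. The following theorem excludes both.

**Theorem 4.3.** *Consider a regular transformation model and a probability law $\mu$ on $\mathbb R$. The following are equivalent.*

*(i) There are constants $c_n$ and coherent systems of $n$ components, with parameters that may depend on $n$, whose lifetimes satisfy $\sqrt n(T_n-c_n)\Rightarrow\mu$.*

*(ii) $\mu=\nu*N(0,1/I^*)$ for some probability law $\nu$.*

*Every such limit can be obtained with identical components.*

**Proof:** Assume (i). By Theorem 4.1 there are variables $W_n$, independent of $\xi$, with $W_n+\xi/\sqrt{I^*}\Rightarrow\mu$. The characteristic functions of $W_n$ converge to the continuous function $\hat\mu(t)e^{t^2/(2I^*)}$. Lévy's continuity theorem gives (ii).

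Assume (ii), and take all $\theta_j=0$. Put $m=\lfloor n^{1/3}\rfloor$ and $N=n-m$. Let $J$ be the number of the first $m$ components that have failed by time $z^*$. The largest atom of $J$ tends to $0$. Using truncated quantiles of $\nu$, we can therefore choose
$$\log n\ge w_0\ge\dots\ge w_m\ge-\log n\quad\text{with}\quad w_J\Rightarrow\nu.$$

Put $k_j=\lceil NF(z^*+w_j/\sqrt n)\rceil$. Declare the system failed when $j$ of the first $m$ components and at least $k_j$ of the other $N$ have failed. This system is coherent because $k_j$ is nonincreasing in $j$.

Let $Y_{k:N}$ denote the order statistics of the last $N$ components. By Lemma 2.1, uniformly in $j$,
$$\sqrt n(Y_{k_j:N}-z^*)-w_j\Rightarrow N(0,1/I^*).$$
With probability tending to $1$, the interval $z^*\pm n^{-2/5}$ contains both $Y_{k_m:N}$ and $Y_{k_0:N}$ and none of the first $m$ lifetimes. On that event $T_n=Y_{k_J:N}$. Since $J$ is independent of the last $N$ components, (i) follows with $c_n=z^*$. □

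## 5 Systems with exponential component lifetimes

We now return to ordinary time and prove an exact result for exponential components. In the PHR model with a continuous baseline, it applies to $-\log\bar F_0(T)$.

Fix $n$ and put
$$a_m=\sum_{j=m+1}^n\frac1j,\qquad b_m=\sum_{j=m+1}^n\frac1{j^2},\qquad Q=Q_n=\max_{0\le m<n}\frac{a_m^2}{b_m},$$
with $a_n=b_n=0$. With unit rates, the $(m+1)$-out-of-$n$ system has mean $a_m$ and variance $b_m$.

**Theorem 5.1.** *For every coherent system of $n$ independent exponential components with arbitrary rates,*
$$\frac{\operatorname{Var}T}{(ET)^2}\ge\frac1{Q_n}.$$
*Equality holds if and only if the rates are equal and the system is $(m+1)$-out-of-$n$ for an $m$ with $a_m^2/b_m=Q_n$.*

The proof is by induction on the number of working components. We give the residual system a fictitious homogeneous past, in which every component has the current average rate. The next lemma supplies the inequality needed for the induction step.

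**Lemma 5.1.** *Let $1\le m<n$, $a=a_m$, $b=b_m$ and $c=Qb-a^2\ge0$. For $r>0$ and $h\ge0$ put*
$$\Psi_1=(Q+1)h^2+2ahr-cr^2,\qquad\Psi_2=Q\Big(h^2+\frac{hr}m\Big),\qquad\Psi=\max(\Psi_1,\Psi_2).$$

*(i) If $h\le r/m$, then $\Psi_1\le\Psi_2$.*

*(ii) If $h\ge r/m^2$, there are $p\in\mathbb R$ and $q>0$ such that*
$$\Psi(r',h')\ge\Psi(r,h)+p(h'-h)+q\{1-(r/r')^m\}\tag{5.1}$$
*whenever $r'>0$ and either $h'\ge r'/m^2$ or $h'=0$.*

**Proof:** With $u=h/r$, we have
$$(\Psi_1-\Psi_2)/r^2=(u+a)^2-Q(b+u/m).$$
This is convex in $u$. It equals $-c\le0$ at $u=0$, and $a_{m-1}^2-Qb_{m-1}\le0$ at $u=1/m$. This proves (i). We prove (ii) in four steps.

*Step 1: a lower bound for $Q$.* Consider the $k=\lfloor n/2\rfloor+1$ numbers $1/j$ with $\lceil n/2\rceil\le j\le n$, and let $s$ be their sum. They lie in $[1/n,2/n]$, so the sum of their squares is at most $3s/n-2k/n^2\le9s^2/(8k)$. Hence
$$Q\ge8k/9\ge4(n+1)/9.\tag{5.2}$$

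*Step 2: the region where $\Psi_1>\Psi_2$.* The Cauchy–Schwarz inequality gives $(u+a)^2\le(mu+a^2/b)(u/m+b)$. Together with (i), this shows that in this region
$$mu>1,\qquad mu>Q-a^2/b=c/b.\tag{5.3}$$
We claim that also
$$(Q+1)\{(m+1)au-(m+2)c\}\ge a^2.\tag{5.4}$$
Put $D=(m+1)a-m(m+2)b$. By (5.3), it is enough to show that $(Q+1)uD\ge a^2$.

Case I: $m=1$ or $n\ge m+3$. We have
$$D-mb=\sum_{j=m+1}^n\frac{(m+1)j-m(m+3)}{j^2}.$$
The first term is $(1-m)/(m+1)^2$, which vanishes if $m=1$. All later terms are positive, and the third is $1/(m+3)>(m-1)/(m+1)^2$. Hence $D\ge mb$ and $(Q+1)uD\ge Qb\ge a^2$.

Case II: $n=m+2$. Here $D=(m+1)^{-2}+(m+2)^{-1}\ge1/(m+1)$ and $a\le2/(m+1)$. Since $u>1/m$, it suffices that $Q+1\ge4m/(m+1)$. This follows from (5.2), because $(4m+21)(m+1)-36m=4m^2-11m+21>0$.

Case III: $n=m+1\ge3$. Here $D=b=a^2$, and (5.3) gives $(Q+1)u>(Q^2-1)/(n-1)$. This is at least $1$, because (5.2) gives $Q^2\ge n$ for $n\ge3$.

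*Step 3: convexity.* Use the coordinates $(y,h)$ with $y=r^{-m}$. The set $\Omega=\{y>0,\ h\ge y^{-1/m}/m^2\}$ is convex. For $G=\alpha h^2+\beta hr-\gamma r^2$ with $\alpha>0$,
$$G_{hh}=2\alpha,\qquad yG_{hy}=-\frac{\beta r}m,\qquad y^2G_{yy}=\frac{r^2}{m^2}\{\beta(m+1)u-2\gamma(m+2)\}.$$
So its Hessian is positive semidefinite exactly when
$$2\alpha\{\beta(m+1)u-2\gamma(m+2)\}\ge\beta^2.$$
For $\Psi_2$ this reads $2m(m+1)u\ge1$, which holds on $\Omega$. For $\Psi_1$ it is (5.4).

At each point of $\Omega$, choose $G=\Psi_1$ if $\Psi_1>\Psi_2$ there, and $G=\Psi_2$ otherwise. Then $G$ touches $\Psi$ from below at that point and has a positive semidefinite Hessian there. Consequently, on a segment in $\Omega$ parametrized by $t$, and for any $\varepsilon>0$, the function $\Psi+\varepsilon t^2$ minus an affine function has no interior maximum. Thus $\Psi$ is convex on $\Omega$, and the tangent plane of $G$ supports it.

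This is (5.1) for $h'\ge r'/m^2$, with $p=G_h$ and $q=rG_r/m$. For $\Psi_2$ it is clear that $q>0$. For $\Psi_1$ it follows from $c<mbu<au$, where we use (5.3) and $b\le a/(m+1)$.

*Step 4: the case $h'=0$.* Here $\Psi(r',0)=0$, while the right side of (5.1) is at most
$$G-hG_h+\frac{rG_r}m=-r^2\Big\{u\Big(\alpha u-\frac\beta m\Big)+\gamma\Big(1+\frac2m\Big)\Big\}.$$
As $\gamma\ge0$, it remains to check that $\alpha u\ge\beta/m$. For $\Psi_2$ this is the assumption $u\ge1/m^2$. For $\Psi_1$ it follows from $u>1/m$ and $Q\ge a^2/b\ge2a$. □

**Proof of Theorem 5.1:** We also allow systems that have already failed, whose lifetime is $0$. Consider a system of $m$ components, $1\le m\le n$, with total rate $m/r$, mean lifetime $h$ and variance $v$.

Given the order of the failures, its lifetime is a sum of independent exponential variables, each with mean at least $r/m$. Hence
$$v\ge hr/m.\tag{5.5}$$
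We prove by induction on $m$ that
$$Qv\ge(h+a_mr)^2-Qb_mr^2.\tag{5.6}$$
For $m=n$ this is the required inequality.

For a failed system, (5.6) says that $a_m^2\le Qb_m$. For a working system with $m=1$, it says that $a_0^2\le Qb_0$. Both are true.

Assume (5.6) for some $m<n$, and take a working system of $m+1$ components. Rescale time so that its rates $x_1,\dots,x_{m+1}$ sum to $1$. Then $r=m+1$. With probability $x_i$ component $i$ fails first. This leaves a system of $m$ components with $r_i=m/(1-x_i)$, mean $h_i$ and variance $v_i$. Writing $\bar h=\sum x_ih_i$, we have
$$h=1+\bar h,\qquad v=1+\sum_ix_i(v_i+h_i^2)-\bar h^2.$$

By (5.5) and the induction hypothesis, $Q(v_i+h_i^2)\ge\Psi(r_i,h_i)$. It suffices to prove that
$$\sum_ix_i\Psi(r_i,h_i)\ge\Psi_1(r,\bar h).\tag{5.7}$$
Indeed, (5.7) gives
$$Qv\ge Q+(\bar h+a_mr)^2-Qb_mr^2=(h+a_{m+1}r)^2-Qb_{m+1}r^2.$$
Note that each $h_i$ is either $0$ or at least $r_i/m=1/(1-x_i)$.

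Case I: $\bar h\ge r/m^2$. The function $x(1-x)^m$ has its unique maximum on $[0,1]$ at $1/(m+1)$. Therefore
$$\sum_ix_i(r/r_i)^m=\Big(\frac{m+1}m\Big)^m\sum_ix_i(1-x_i)^m\le1.$$
Apply (5.1) at $(r,\bar h)$ with $(r',h')=(r_i,h_i)$, and average with weights $x_i$. This gives (5.7), with strict inequality unless all $x_i$ are equal.

Case II: $0<\bar h<r/m^2$. Let $S=\{i:h_i>0\}$ and $w=\sum_{i\in S}x_i$. By convexity of $x/(1-x)$,
$$\bar h\ge\sum_{i\in S}\frac{x_i}{1-x_i}\ge\frac w{1-w/|S|}.$$
If $|S|=m+1$, this gives $\bar h\ge r/m$, which is excluded. Thus $|S|\le m$, and so $\bar h/w\ge1+\bar h/m$. By the Cauchy–Schwarz inequality,
$$\sum x_ih_i^2\ge\bar h^2/w\ge\bar h(1+\bar h/m).$$
Also $\sum x_ih_ir_i/m>\bar h$. Hence
$$\sum_ix_i\Psi_2(r_i,h_i)-\Psi_2(r,\bar h)>Q\bar h\Big(1-\frac1m\Big)(1-\bar h)\ge0,$$
because either $m=1$ or $\bar h<(m+1)/m^2\le3/4$. Lemma 5.1(i) now gives (5.7), with strict inequality.

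Case III: $\bar h=0$. Then (5.7) reads $0\ge-cr^2$.

This completes the induction.

For the equality statement, the case $n=1$ is trivial, so let $n\ge2$ and suppose equality holds. At the last step Case II is strict. Case III would make $T$ exponential, whereas $Q>1$ by (5.2). So Case I applies and the rates are equal. Scale them to be $1$.

The number $J$ of components surviving the system depends only on the order of the failures, so it is independent of the order statistics. Thus $ET=Ea_J$ and
$$\operatorname{Var}T=Eb_J+\operatorname{Var}a_J\ge\frac{(ET)^2}Q+\Big(1+\frac1Q\Big)\operatorname{Var}a_J.$$
Equality forces $J$ to be a constant $m$ with $a_m^2=Qb_m$. Every order of failures has positive probability, so the system is $(m+1)$-out-of-$n$. The converse is immediate. □

The bound can be written as $ET^2\ge(1+1/Q_n)(ET)^2$. By Jensen's inequality this form survives mixing, which gives the following corollary.

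**Corollary 5.1.** *The inequality of Theorem 5.1 also holds if $ET^2<\infty$ and the components are conditionally independent exponentials, given positive random rates with any joint distribution.*

## 6 Examples and counterexamples

### 6.1 Examples

The first example checks the assumptions of Section 4 for the usual models.

**Example 6.1.** For the logistic and normal laws, the second and third derivatives of $\log F$, $\log\bar F$ and $\log f$ are bounded, and the third derivatives are integrable. For $\bar F(x)=\exp(-e^x)$ the same is true of $\log F$, while $\log\bar F=-e^x$ and $\log f=x-e^x$. In this case $M_F(x)\le C(1+e^x)$, and $e^X$ is exponential. So all three models are regular, with the following constants.

| Model | $I_F(z)$ | $I^*$ | $p^*$ |
|---|---|---|---|
| PO | $F(z)\bar F(z)$ | $1/4$ | $1/2$ |
| Lognormal, common shape | $\phi(z)^2/\{\Phi(z)\bar\Phi(z)\}$ | $2/\pi$ | $1/2$ |
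| PHR | $s^2/(e^s-1)$, with $s=e^z$ | $0.6476\ldots$ | $0.7968\ldots$ |

In the PHR model, the homogeneous system of Theorem 4.2 fails when about 80% of its components have failed.

The next example illustrates Theorem 5.1.

**Example 6.2.** For $n=2,3,4,5$ the least variable system is the homogeneous parallel system, with $Q_n\approx1.800,\ 2.469,\ 3.049,\ 3.562$. For $n=6$ it is the 2-out-of-6 system, with $Q_6\approx4.279$. For $n=10$ it is the 3-out-of-10 system, with $Q_{10}\approx6.812$.

If $m/n\to e^{-s}$ with $0<s<\infty$, then $a_m\to s$ and $nb_m\to e^s-1$. If $m/n$ tends to $0$ or $1$, then $a_m^2/(nb_m)\to0$. Hence $Q_n/n\to0.6476\ldots$, which is the constant $I^*$ of the PHR model.

### 6.2 Counterexamples

The first counterexample shows that Theorem 5.1 cannot be obtained by equalizing the rates within a fixed structure.

**Counterexample 6.1.** Let $T=\max\{X_1,\min(X_2,X_3)\}$ with exponential components. Equal rates give $\operatorname{Var}T/(ET)^2=33/49$. The rates $(2,1,1)$ give the smaller value $5/9$.

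The second shows that Proposition 3.1 has no exact analogue in the PHR model.

**Counterexample 6.2.** Take a parallel system with rates $\lambda_1\ne\lambda_2$. Suppose it is a mixture of homogeneous two-component series and parallel systems, so that
$$e^{-\lambda_1t}+e^{-\lambda_2t}-e^{-(\lambda_1+\lambda_2)t}=\int e^{-2\lambda t}\,d\nu_1(\lambda)+\int(2e^{-\lambda t}-e^{-2\lambda t})\,d\nu_2(\lambda),$$
where $\nu_1,\nu_2$ are nonnegative and have total mass $1$. Compare the atoms at $\lambda_1+\lambda_2$ of the signed measures with these Laplace transforms. This forces $\nu_2$ to be the unit mass at $(\lambda_1+\lambda_2)/2$. The identity then requires $\lambda_1=\lambda_2$, a contradiction.

## 7 Conclusion

We have compared all coherent systems of independent heterogeneous components with homogeneous $k$-out-of-$n$ systems. In the PO model every system is exactly a mixture of homogeneous ones. In every regular transformation model this holds up to $C/\sqrt n$ with a single value of $k$, and it determines the limit laws at scale $n^{-1/2}$. For exponential components we have found the systems of least coefficient of variation for every $n$.

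We do not know whether the rate in Theorem 4.2 is optimal. It would also be of interest to extend Theorem 5.1 from the variance to general convex losses, and to find its exact counterpart for lognormal components.
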